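# Exact Bayes Free Energy of Stochastic Context Free Grammar with Redundant Nonterminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stochastic context free grammar with redundant nonterminals, the Bayes free energy has been known only through an upper bound. We determine its learning coefficient exactly, for any number of redundant nonterminals and for almost every true grammar with at least two nonterminals and at least as many terminals. The coefficient has three phases. For a fixed vocabulary it grows linearly in the size of the learner, whereas the earlier bound and the variational coefficient grow quadratically. We also show that one redundant nonterminal makes parse trees non-identifiable from strings. Nevertheless, outside two critical vocabulary sizes, the posterior finds the true distribution of parse trees at rate $n^{-1/2}$.

## 1 Introduction

A stochastic context free grammar (SCFG) is trained on strings in order to predict new strings and to discover their tree structure. The right number of nonterminals is unknown, and it is common to use many more than are needed [3, 17].

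Such a learner is singular. Its Bayes free energy grows like $\lambda\log n$, where the learning coefficient $\lambda$ depends on the singularities of the set of true parameters [13]. Exact values are known for some models, such as reduced rank regression [1]. For SCFG, Yamazaki and Watanabe [16] gave an upper bound, and we know of no later improvement. Hosino, Watanabe and Watanabe [6] analyzed the variational free energy. To assess the variational approximation they had to compare it with this bound, since the Bayes value was unknown.

Redundancy also raises a question specific to grammars. Spare nonterminals allow a grammar to bracket the same strings differently, so a learner may predict strings perfectly and still parse them wrongly. Consistent estimators of parse trees from strings are known for restricted classes, such as factorized [7] and anchored [4] grammars. Those results rely on identifiability.

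This paper determines $\lambda$ and proves that Bayesian learning selects the true parse trees without identifiability. The difficulty is the lower bound on $\lambda$, which must hold at every grammar generating the true string distribution. We do not classify these grammars. We degenerate their equations to those of two linear systems and count the solutions of the degenerate equations.

## 2 SCFG

We use the parametrization of [6], with $K$ nonterminals, $M$ terminals and start symbol 1. The parameter $\theta=\{a,b\}$ consists of probabilities $a^i_{jl}$ for the rules $i\to jl$ and $b_{im}$ for the rules $i\to m$, with
$$\sum_{j,l}a^i_{jl}=1,\qquad \sum_m b_{im}=1.$$
Let $\Theta$ be this product of simplices.

We regard $b$ as a linear map $\mathbb R^M\to\mathbb R^K$, and put
$$\mu(z,z')_i=\sum_{j,l}a^i_{jl}z_jz'_l,\qquad \pi(z)=z_1.$$
The constraints become $\mu(\mathbf 1,\mathbf 1)=\mathbf 1$ and $b\mathbf 1=\mathbf 1$.

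A *parse tree* $t$ of a string $X$ is an unlabelled binary bracketing. To evaluate it, apply $b$ at the leaves, $\mu$ at the internal nodes, and $\pi$ to the result. Call this number $f_t(X)$, and put $f(X)=\sum_t f_t(X)$. Both are multilinear in the letters, so any vector of $\mathbb R^M$ may serve as a letter.

The length is drawn from $\{1,\dots,L\}$ with fixed positive probabilities $\omega_1,\dots,\omega_L$. As in [7], the tree is then drawn uniformly. With $C_j$ the Catalan numbers, the learning machine is
$$p(X,t|\theta)=\frac{\omega_{|X|}}{C_{|X|-1}}f_t(X),\qquad p(X|\theta)=\sum_t p(X,t|\theta).\tag{1}$$

## 3 Bayesian Learning and Algebraic Analysis

### 3.1 Bayesian Learning

Let $X^n$ be $n$ independent strings from the true distribution $p_0$, let $T^n$ be their unobserved trees, and let $\varphi$ be the prior density. The normalized marginal likelihood and the expected free energy are
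$$Z_n=\int\prod_{i=1}^n\frac{p(X_i|\theta)}{p_0(X_i)}\,\varphi(\theta)d\theta,\qquad F(n)=-\mathbb E\log Z_n.$$
The increments of $F$ are the Bayes generalization errors. Define $F_T(n)$ in the same way from the pairs $(X_i,T_i)$. Then
$$F_T(n)-F(n)=\mathbb E\log\frac{p_0(T^n|X^n)}{p(T^n|X^n)}\ge0,\tag{2}$$
where $p(T^n|X^n)$ is the posterior distribution of the trees. This is the total Kullback error of parsing the corpus without supervision, an instance of the latent variable error of [15].

When the true grammar has $K_0$ nonterminals, the bound of [16], as stated in [6], is
$$2\lambda\le K_0(K_0^2-1)+K_0(M-1)+K_0(K^2-K_0^2).\tag{3}$$

### 3.2 Algebraic Analysis

A *divisor* $E$ is a prime divisor on a smooth variety with a proper birational map to $\mathbb C^D$. Divisors with the same order of vanishing $\operatorname{ord}_E$ are identified. The log discrepancy $\operatorname{ld}E$ is one plus the order of the Jacobian along $E$. We use four standard facts.

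**(F1)** [10, §§9.2, 9.5] For a nonzero ideal $\mathfrak a$ and rational $c>0$, the multiplier ideal is
$$\mathcal J(\mathfrak a^c)=\{g:\operatorname{ord}_Eg+\operatorname{ld}E>c\operatorname{ord}_E\mathfrak a\ \text{ for all }E\}.$$
It suffices to test the divisors of one log resolution. Multiplier ideals commute with smooth pullback. If $Y$ is a hyperplane and $\mathfrak a|_Y\ne0$, then $\mathcal J((\mathfrak a|_Y)^c)\subset\mathcal J(\mathfrak a^c)|_Y$. Products of rational powers of ideals are treated by clearing denominators.

**(F2)** [5, Theorem 2.1] Given $E$ and finitely many nonzero polynomials, there is a cylinder of codimension $\operatorname{ld}E$ in the arc space $\mathbb C[[\tau]]^D$ on which each of these polynomials $g$ has $\tau$-order $\operatorname{ord}_Eg$.

**(F3)** [9, §5] For coordinates $z_1,\dots,z_D$, we have $\operatorname{ld}E\ge\sum_i\operatorname{ord}_Ez_i$. Equality holds exactly when $\operatorname{ord}_E$ is a monomial valuation in these coordinates. Every nontrivial monomial valuation with nonnegative rational weights is proportional to some $\operatorname{ord}_E$.

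**(F4)** [14, Ch. 4] Let $h_i>0$ and $a_i\ge0$, with some $a_i>0$. If $\kappa=\min_i h_i/a_i$ is attained by $\nu$ indices, then
$$\int_{[0,1]^D}e^{-n\prod y_i^{2a_i}}\prod y_i^{h_i-1}\,dy=O\big(n^{-\kappa/2}(\log n)^{\nu-1}\big).$$

## 4 Main Result

Write $k=K_0$ and $r=K-K_0$. A star marks quantities of the true grammar.

We first define a condition on true strings of length one and two. For $k\le M$, put $y_0=\mathbf 1\in\mathbb R^M$ and let $y_1,\dots,y_{k-1}$ be the first $k-1$ terminals. We write these letters as $\Sigma=\{0,\dots,k-1\}$. On $U=\mathbb R^k$, with basis $u_0,\dots,u_{k-1}$, define
$$\pi^*(u_i)=f^*(i),\qquad A(u_i,u_j)=f^*(ij),\qquad H=\ker\pi^*.$$
In the arguments of multilinear maps we abbreviate $u_i$ to $i$. The true grammar is *nondegenerate* if the following hold.

**(N1)** The bilinear form $A$ is nonsingular.

**(N2)** The functionals $A(i,\cdot)$ with $i\ne0$ form a basis of the dual of $H$. So do those with $i\ne1$.

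**(N3)** For $\nu=2,3$, the square linear map $S_\nu$ sending $g:\Sigma^\nu\to H$ to
$$\Big(A\big(i_0,g(i_1\cdots i_\nu)\big)+A\big(g(i_0\cdots i_{\nu-1}),i_\nu\big)\Big)_{i_0\cdots i_\nu\in\Sigma^{\nu+1},\ i_0\ne1}$$
is invertible.

By Lemma 1 below, almost every grammar is nondegenerate. Our assumptions are these.

**(A1)** The true distribution has the form (1) with $K_0$ nonterminals, where $2\le K_0\le M$. Its grammar is nondegenerate and has positive rule probabilities.

**(A2)** The learner has $K>K_0$ nonterminals, and $L\ge2(K-K_0)+3$.

**(A3)** The prior density is bounded, and is continuous and positive in the interior of $\Theta$.

The number $K$ may exceed $M$. Condition (A3) covers the uniform prior and all Dirichlet priors with hyperparameters at least 1. Put
$$d=K_0(K_0^2-1)+K_0(M-1)-(K_0-1)^2,$$
$$M_1=K_0^2+2,\qquad M_2=M_1+2K_0(K-K_0).$$
We call $M$ *critical* if it equals $M_1$ or $M_2$.

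**Theorem 1.** *Assume (A1)–(A3), and let*
$$\lambda=\frac d2+\frac{K-K_0}{2}\times\begin{cases}K_0^2-K_0+M-1&(M\le M_1),\\[2pt] \dfrac{3K_0^2-2K_0+M}{2}&(M_1\le M\le M_2),\\[6pt] K_0^2-K_0+K_0K+1&(M_2\le M).\end{cases}\tag{4}$$
*If $M$ is not critical, then*
$$F(n)=\lambda\log n+O(1),\qquad F_T(n)=\lambda\log n+O(1).$$
*If $M$ is critical, both formulas hold with remainder $O(\log\log n)$.*

**Theorem 2.** *Assume (A1)–(A3).*

*(i) Some $\theta$ in the interior of $\Theta$ gives the true distribution of $X$ but a wrong distribution of $(X,t)$.*

*(ii) Suppose that $M$ is not critical. For every sequence $A_n\to\infty$, the posterior probability, given the strings alone, of*
$$\Big\{\theta:\sum_{X,t}|p(X,t|\theta)-p_0(X,t)|>\frac{A_n}{\sqrt n}\Big\}$$
*tends to zero in probability. Moreover, the total parsing error (2) is bounded in $n$.*

The proofs rest on six lemmas.

### 4.1 Genericity and Normal Form

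**Lemma 1.** *For $2\le k\le M$, the degenerate grammars lie in a proper algebraic subset of the parameter space.*

*Proof.* Express membership in $H$ by the equation $\pi^*=0$. Each condition then says that a determinant is nonzero. Each determinant is a polynomial, homogeneous in $\pi^*$ and in $A$ separately. Those of (N1) and (N2) are clearly not identically zero.

For (N3), renumber the letters as $1,\dots,k$ with the excluded letter last. Take $H=\operatorname{span}(u_2,\dots,u_k)$, and let $A(i,j)$ be 1 if $j=i+1$ and 0 otherwise. For $1\le i<k$, let $G(iw)$ be the coefficient of $u_{i+1}$ in $g(w)$. The entries of $S_\nu g$ are
$$G(i_0\cdots i_\nu)+G\big((i_\nu-2)\,i_0\cdots i_{\nu-1}\big),$$
where the second term is absent if $i_\nu\le2$. This system is unitriangular when words are ordered by the sum of their letters.

By homogeneity, no determinant vanishes identically on $\{\pi^*(u_0)=A(0,0)=1\}$. Every such pair $(\pi^*,A)$ arises from the affine hull of the parameter space. Indeed, choose an invertible matrix $Y=(by_0,\dots,by_{k-1})$ with first column $\mathbf 1$ and first row $\pi^*$, and take $a^1=Y^{-\mathsf T}AY^{-1}$. ∎

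By (N1), the vectors $b^*y_i$ are independent, and we identify them with the $u_i$. Complete the $y_i$ to a basis of $\mathbb R^M$ by $M-k$ vectors from $\ker b^*$. We call these *extra letters* and denote them by $x,x'$. Each $f_t^*$ vanishes on words containing an extra letter.

As for hidden Markov models [8], a change of basis of the state space preserves every $f_t$. We use this freedom to fix a normal form. Put $W=\mathbb R^r$, and let $\mathcal S$ be the set of triples $(\pi,\mu,b)$ on $U\oplus W$ satisfying
$$by_i=u_i,\quad \pi(u_0)=1,\quad \pi|_W=0,\quad \mu(u_0,u_0)=u_0,\quad \pi\mu(u_i,W)=0\ \ (i\ne0).$$
A vector of $\mathbb Ru_0\oplus H\oplus W$ is determined by its $\pi$-value and its components in $H$ and $W$. Thus $\mathcal S$ is an affine space. Its coordinates are the differences $\pi(u_i)-\pi^*(u_i)$ for $i\ne0$ and the variables in the following table.

| | $\pi$-value | $H$-component | $W$-component |
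|---|---|---|---|
| $\mu(u_i,u_j)$ | $A(i,j)+\Delta_{ij}$ | $\gamma^*_{ij}+\gamma_{ij}$ | $\beta_{ij}$ |
| $\mu(u_i,v)$ | $\alpha_\pi(i,v)$ | $\alpha_H(i,v)$ | $\Lambda_iv$ |
| $\mu(v,u_i)$ | $\rho_\pi(v,i)$ | $\rho_H(v,i)$ | unnamed |
| $\mu(v,v')$ | $\delta_\pi(v,v')$ | $\delta_H(v,v')$ | unnamed |
| $bx$ | $\kappa_{\pi,x}$ | $\kappa_{H,x}$ | $B_x$ |

Here $v,v'\in W$, and $\gamma^*$ is the true value. The entries $\Delta_{00},\gamma_{00},\beta_{00}$ are zero, as is $\alpha_\pi(i,\cdot)$ for $i\ne0$. All other entries are free. The origin of $\mathcal S$ is the true grammar extended by zero.

We call the coordinates $\pi-\pi^*,\Delta,\kappa,\gamma$ *regular*. Their number is
$$(k-1)+(k^2-1)+k(M-k)+(k-1)(k^2-1)=d.$$

**Lemma 2.** *Let $\theta_1\in\Theta$ give the true string distribution. On a neighbourhood of $\theta_1$ in the affine hull of $\Theta$, there is an analytic submersion $\sigma$ to $\mathcal S$ that preserves every $f_t$. For some interior point $\theta_1$, we have $\sigma(\theta_1)=0$.*

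*Proof.* Let $U(\theta)$ be the span of the $by_i$. Let $W(\theta)$ be the common kernel of $\pi$ and the functionals $\pi\mu(by_i,\cdot)$ with $i\ne0$. By (N2), $\mathbb R^K=U(\theta)\oplus W(\theta)$ near $\theta_1$. Project a fixed basis of $W(\theta_1)$ to $W(\theta)$ along $U(\theta)$. Together with the $by_i$, this gives an isomorphism $g(\theta):U\oplus W\to\mathbb R^K$. Define $\sigma(\theta)$ by this change of basis.

Given $(\pi',\mu',b')$ near $\sigma(\theta_1)$, define $g'$ to equal $g(\theta_1)$ on $W$ and to satisfy
$$g'u_i=g(\theta_1)u_i+(\pi'(u_i)-\pi^*(u_i))\mathbf 1.$$
Then $g'u_0=\mathbf 1$ and $\pi g'=\pi'$. Transporting the triple by $g'$ therefore gives a point $\theta'$ of the affine hull, and $g(\theta')=g'$. This is a local section through $\theta_1$, so $\sigma$ is a submersion there.

For the last claim, split nonterminal $k$ of the true grammar into $r+1$ identical copies, and choose a copy uniformly at each occurrence. All rule probabilities are then positive. The space $U(\theta_1)$ consists of the vectors that are constant on the copies. The space $W(\theta_1)$ consists of the vectors supported on the copies with sum zero. The product $\mu$ vanishes when either argument lies in $W(\theta_1)$, and it is the true product on $U(\theta_1)$. The image of $b$ is $U(\theta_1)$. Hence $\sigma(\theta_1)=0$. ∎

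### 4.2 The Upper Bound

In the complex coordinate ring of $\mathcal S$, define
$$I=\big(f(w)-f^*(w):|w|\le L\big)\ \subset\ J=\big(f_t(w)-f_t^*(w):|w|\le L,\ t\big).$$
Put $c_1=k^2-k+M-1$ and $c_2=2k^2-k+1$. There are $rc_1$ coordinates in $(\beta,B)$, $rc_2$ in $(\alpha,\rho)$, and $kr^2$ in $\delta$. Let
$$\psi(s)=c_1s+c_2(1-s)+kr(1-2s)_+\qquad(0\le s\le1).$$
In the three cases of (4), $\psi$ is minimized at $s=1,\tfrac12,0$ respectively. The minimizer is unique unless $M$ is critical. Fix such a minimizer $s$, and put
$$c=d+r\psi(s)=2\lambda.$$

Let $\operatorname{val}$ be the monomial valuation with the following weights, whose sum is $c$.

| coordinates | regular | $\beta,B$ | $\alpha,\rho$ | $\delta$ | others |
|---|---|---|---|---|---|
| weight | $1$ | $s$ | $1-s$ | $(1-2s)_+$ | $0$ |

**Lemma 3.** $\operatorname{val}(J)\ge1$.

*Proof.* We show by induction on trees that the $W$-part of the computed vector has valuation at least $s$, and that its $U$-part differs from the true one by terms of valuation at least 1. This holds at the leaves.

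At an internal node, each term of the $W$-part contains $\beta$ or the $W$-part of a child. Each error term of the $U$-part contains a regular coordinate, an earlier error, an $\alpha$ or $\rho$ times one $W$-part, or a $\delta$ times two $W$-parts. Each of these has valuation at least 1. ∎

### 4.3 Degeneration of the String Equations

We now introduce a grading, unrelated to $\operatorname{val}$. Put $N=L(7L+1)$ and assign the following degrees. All other coordinates have degree zero.

| $\beta_{1j}$ | $\gamma$ | $\alpha_\pi$ | $\rho_\pi$ | $\delta_\pi$ | $\Lambda_1$ | $\Lambda_i\ (i\ne1)$ | $\alpha_H$ | $\rho_H$ | $\delta_H$ |
|---|---|---|---|---|---|---|---|---|---|
| $1$ | $7$ | $1$ | $5$ | $7L+1$ | $N+4$ | $N$ | $N$ | $N+7$ | $N+7L$ |

The *top form* of a polynomial is its homogeneous part of highest degree.

Write $\alpha=(\alpha_\pi,\alpha_H)$ and $\delta=(\delta_\pi,\delta_H)$. Let $I_0$ be generated by the regular coordinates and the components of
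$$\rho_\pi(\beta_{1j},l),\qquad \rho_\pi(\Lambda_1^{\nu+1}\beta_{ij},l),\qquad \rho_H(\Lambda_1^\nu\beta_{ij},l),\tag{5}$$
$$\alpha(i,\Lambda_0^\nu B_x),\qquad \rho_H(\Lambda_0^\nu B_x,l),\qquad \delta(\Lambda_0^\nu B_x,\Lambda_0^{\nu'}B_{x'}).\tag{6}$$
Here $i,j,l\in\Sigma$, the letters $x,x'$ are extra, and $0\le\nu,\nu'<r$. Expressions that vanish identically are omitted throughout.

**Lemma 4.** *The ideal $I_0$ is contained in the ideal generated by the top forms of elements of $I$.*

*Proof.* The words $i$ and $ij$ show that $\pi-\pi^*$ and $\Delta$ lie in $I$. By (N2), the words $x$ and $ix$ with $i\ne0$ then show that $\kappa$ lies in $I$. We may therefore set these coordinates to zero in all remaining generators. The $\pi$-value of a vector is now its coefficient of $u_0$. Letters of $\Sigma$ take values in $U$, and extra letters take values in $W$.

Expand $f(w)$ into *derivations* by choosing a tree and one of the three components at each internal node, with the $\pi$-component at the root. Call a node *heavy* if it uses $\Lambda,\alpha_H,\rho_H$ or $\delta_H$. The degree of a resulting monomial is $N$ times the number of heavy nodes, plus a *remainder* less than $N$. So we compare the numbers of heavy nodes first and the remainders second.

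The root is never heavy, and every heavy node has a child in $W$. The only heavy nodes with value in $W$ are those using $\Lambda$. Define
$$v(ij)=\beta_{ij},\qquad v(x)=B_x,\qquad v(iw)=\Lambda_iv(w).$$

*Words in $\Sigma^3$.* Up to a constant,
$$f(ijl)=A(i,\gamma_{jl})+A(\gamma_{ij},l)+\rho_\pi(\beta_{ij},l)+\alpha_\pi(i,\beta_{jl}).$$
Apply $S_2^{-1}$ to the equations with $i\ne1$. This gives elements of $I$ equal to the coordinates of $\gamma$ plus terms of degree at most 5, so their top forms are the coordinates of $\gamma$. Use these elements to eliminate $\gamma$ from the equation for $1jl$. The resulting top form is $\rho_\pi(\beta_{1j},l)$, of degree 6.

*Longer words over $\Sigma$.* A node with two leaf children is neither heavy nor the root. The number of heavy nodes is therefore largest when there is exactly one such node and every other internal node below the root is heavy. The internal nodes then form a path, and each of them below the root's child has its value in $W$. For the word $iwl$, these derivations sum to
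$$\alpha_\pi(i,v(wl))+\rho_\pi(v(iw),l)+A(i,h(wl))+A(h(iw),l),\tag{7}$$
where $h$ is defined on words of length at least three by
$$h(iwl)=\alpha_H(i,v(wl))+\rho_H(v(iw),l).$$
We apply (7) to three families of words.

- For words of length four not beginning with 1, (7) is $S_3$ applied to $g(ijl)=\rho_H(\beta_{ij},l)$, plus terms of remainder at most 6. The entries of $g$ have remainder at least 7. Applying $S_3^{-1}$ makes them top forms.

- For $1^\nu ijl$ with $1\le\nu\le r$, the term $\rho_\pi(\Lambda_1^\nu\beta_{ij},l)$ has remainder at least $4\nu+5$. The $\alpha_\pi$ term is zero. The remaining terms have $\nu-1$ factors $\Lambda$, so their remainders are at most $4\nu+4$.

- For $i'1^\nu ijl$ with $i'\ne1$ and $1\le\nu<r$, the term $A(i',\rho_H(\Lambda_1^\nu\beta_{ij},l))$ has remainder at least $4\nu+7$. The remainders of the $\alpha_\pi$ and $\rho_\pi$ terms are at most $4\nu+6$. That of the other $\rho_H$ term is at most $4\nu+4$, and those of the $\alpha_H$ terms are at most $4\nu+1$.

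Together with (N2), this gives all of (5).

*Words with extra letters.* Consider derivations in which every internal node below the root is heavy. By induction, each vertex with value in $W$ spans a word ending in an extra letter. Thus every internal node below the root spans an extra letter. Two facts follow. A $W$-vertex spanning a word $w$ with just one extra letter has value $v(w)$. An internal $H$-vertex spanning all the extra letters has a $\Sigma$-leaf as its sibling, so its parent is not heavy and must be the root.

Put $v_\nu=\Lambda_0^\nu B_x$, $v_{-1}=0$ and $v'=\Lambda_0^{\nu'}B_{x'}$. These derivations give the following sums. In the last two rows we list only derivations using $\delta$, since the others have remainder less than $7L$.

| word | sum |
|---|---|
| $0^{\nu+1}x$ | $\alpha_\pi(0,v_\nu)+A(0,\alpha_H(0,v_{\nu-1}))$ |
| $ij0^\nu x,\ i\ne0$ | $A(i,\alpha_H(j,v_\nu))$ |
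| $i0^\nu xl,\ i\ne1$ | $A(i,\rho_H(v_\nu,l))+\rho_\pi(\Lambda_iv_\nu,l)+A(\alpha_H(i,v_\nu),l)$ |
| $0^\nu x0^{\nu'}x'$ | $\delta_\pi(v_\nu,v')+A(0,\delta_H(v_{\nu-1},v'))$ |
| $0^\nu x0^{\nu'}x'l$ | $A(\delta_H(v_\nu,v'),l)$ |

In each row the first term, when nonzero, is the top form. By (N1) and (N2), these terms generate (6). Every word used has length at most $2r+3\le L$. ∎

### 4.4 Counting Solutions of the Degenerate Equations

We bound log discrepancies by counting jets, following the method of [11, 5].

**Lemma 5.** *Every divisor satisfies $\operatorname{ld}E\ge c\operatorname{ord}_EI_0$. If $M$ is not critical and equality holds, then $\operatorname{ord}_Ez\ge\operatorname{val}(z)\operatorname{ord}_EI_0$ for every coordinate $z$.*

*Proof.* Fix $m\ge1$ and put $\mathcal O=\mathbb C[\tau]/(\tau^m)$. We estimate the codimension of the zero set of $I_0$ in $\mathcal O^D$, where $D=\dim\mathcal S$. All dimensions are over $\mathbb C$.

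For a solution, let $R_0\subset\mathcal O^r$ be the module generated by the $\Lambda_0^\nu B_x$, and let $R_1$ be the module generated by the $\Lambda_1^\nu\beta_{ij}$. By the Cayley–Hamilton theorem,
$$\Lambda_0R_0\subset R_0,\qquad \Lambda_1R_1\subset R_1.\tag{8}$$
Equations (5) and (6) say that

- $\alpha$ annihilates $R_0$, and $\delta$ annihilates $R_0\times R_0$;
- $\rho_H$ annihilates $R_0+R_1$;
- $\rho_\pi$, viewed as a map $\mathcal O^r\to\mathcal O^k$, annihilates $\Lambda_1R_1$ and the $k$ vectors $\beta_{1j}$.

By Smith normal form, each submodule of $\mathcal O^r$ lies in the $GL_r(\mathcal O)$-orbit of some $\bigoplus_i\tau^{e_i}\mathcal O$ with $m\ge e_1\ge\dots\ge e_r\ge0$. There are finitely many orbits. The stabilizer of $R$ is open in the linear space $\{\Lambda:\Lambda R\subset R\}$. So the dimension of the orbit equals the codimension of that space. The freedom to choose $R_0$ and $R_1$ therefore cancels the codimension of (8). It suffices to fix both modules and count the other conditions, with $\Lambda_0,\Lambda_1$ subject to (8).

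We first show that the conditions involving $\rho_\pi$ have codimension at least
$$k\dim R_1+q\quad\text{on the set where }\dim\rho_\pi(R_1)=q.\tag{9}$$
Let $g_1,\dots,g_r$ be Smith generators of $R_1$, ordered by decreasing exponent. Let $Q_l$ be generated by $\rho_\pi g_1,\dots,\rho_\pi g_l$, and put $q_l=\dim Q_l$. Thus $q_0=0$ and $q_r=q$.

The restrictions $\rho_\pi|_{R_1}$ range over a linear space of dimension $k\dim R_1$. Since $Q_l/Q_{l-1}$ is cyclic, we have $\tau^{q_l-q_{l-1}}\rho_\pi g_l\in Q_{l-1}$. Given its predecessors, $\rho_\pi g_l$ therefore lies in a space of dimension at most $q_{l-1}+k(q_l-q_{l-1})$. Hence the restrictions with a given sequence $(q_l)$ have codimension at least
$$k\dim R_1-kq-\sum_lq_{l-1}.$$
Given $\rho_\pi$, the conditions $\rho_\pi\beta_{1j}=0$ on $k$ vectors of $R_1$ have codimension $kq$.

A matrix preserving $R_1$ can send each $g_l$, independently, to any combination of $g_1,\dots,g_l$. So the image of the linear map $\Lambda_1\mapsto(\rho_\pi\Lambda_1g_l)_l$ contains $\prod_lQ_l$, and its kernel has codimension at least $\sum_lq_l$. Adding the three contributions proves (9).

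The remaining conditions are linear and involve separate coordinates. There are $k^2-1$ vectors $\beta_{ij}$ and $M-k$ vectors $B_x$. The map $\alpha$ consists of $k^2-k+1$ linear forms, $\rho_H$ of $k(k-1)$ linear forms, and $\delta$ of $k$ bilinear forms. Let $e_1,\dots,e_r$ be the exponents of $R_0$. The total codimension is at least
$$\begin{aligned}&dm+(k^2-1)(rm-\dim R_1)+(M-k)(rm-\dim R_0)+(k^2-k+1)\dim R_0\\&\quad+k(k-1)\dim(R_0+R_1)+k\sum_{i,j}(m-e_i-e_j)_++k\dim R_1+q.\end{aligned}$$
Since $k\ge2$,
$$k(k-1)\dim(R_0+R_1)\ge(k^2-k-1)\dim R_1+\dim R_0,$$
with equality only if $R_0=R_1$. After this substitution the terms in $\dim R_1$ cancel. Using $\dim R_0=\sum_i(m-e_i)$, we obtain the lower bound
$$dm+\frac mr\sum_{i,j=1}^r\psi\Big(\frac{e_i+e_j}{2m}\Big)+q\ \ge\ cm.\tag{10}$$

If $M$ is not critical, codimension $cm$ requires $q=0$ and $R_0=R_1=\tau^{sm}\mathcal O^r$. On that set, every coordinate $z$ has order at least $m\operatorname{val}(z)$. The solutions violating one of these order bounds thus have codimension greater than $cm$.

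Finally, take $m=\operatorname{ord}_EI_0$. There is nothing to prove if $m=0$. Otherwise apply (F2) to the coordinates and the generators of $I_0$. The resulting cylinder has codimension $\operatorname{ld}E$, and its arcs reduce modulo $\tau^m$ to solutions. Both claims follow. ∎

### 4.5 Return to the Original Equations

The first claim below is the usual semicontinuity under Gröbner degeneration (see [12]). For the second, we adapt the iteration used in the $L^p$ extension theorem of Berndtsson and Păun [2].

**Lemma 6.** *Every divisor satisfies $\operatorname{ld}E\ge c\operatorname{ord}_EI$. If $M$ is not critical, equality holds only when $\operatorname{ord}_E=(\operatorname{ord}_EI)\operatorname{val}$.*

*Proof.* We begin with a lifting property.

(∗) Suppose that a nonzero ideal $\mathfrak a_0$ lies in the ideal of top forms of $\mathfrak a$. For rational $c'>0$, every nonzero homogeneous $h\in\mathcal J(\mathfrak a_0^{c'})$ is the top form of an element of $\mathcal J(\mathfrak a^{c'})$.

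To prove this, homogenize all elements of $\mathfrak a$ with a new variable $\zeta$ of degree one, and let $\tilde{\mathfrak a}$ be the ideal they generate. Its restriction to $\zeta=0$ contains $\mathfrak a_0$. By (F1), $h=G|_{\zeta=0}$ for some $G\in\mathcal J(\tilde{\mathfrak a}^{c'})$. This multiplier ideal is invariant under the grading action of $\mathbb C^*$, so we may take $G$ homogeneous. Over $\zeta\ne0$ the family is isomorphic to a product. Hence $G|_{\zeta=1}\in\mathcal J(\mathfrak a^{c'})$, and its top form is $h$.

For $c'<c$, Lemma 5 gives $1\in\mathcal J(I_0^{c'})$. All degrees are nonnegative, so the only polynomial with top form 1 is 1 itself. By Lemma 4 and (∗), $1\in\mathcal J(I^{c'})$. Letting $c'\to c$ proves the inequality.

Now suppose that $M$ is not critical and that $E$ attains equality. Let $E_0$ be the divisor proportional to $\operatorname{val}$. By (F3), Lemma 3 and the inequality just proved, $\operatorname{val}(I)=1$ and $E_0$ also attains equality. We claim that each coordinate $z$ is the top form of a polynomial $g_z$ with
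$$\operatorname{ord}_{E'}g_z\ge\operatorname{val}(z)\operatorname{ord}_{E'}I\qquad(E'=E,E_0).\tag{11}$$

If $\operatorname{val}(z)=0$, take $g_z=z$. Otherwise choose a rational number $0<\chi<\operatorname{val}(z)$ so close to $\operatorname{val}(z)$ that, for both $E'$, no integer lies in
$$[\chi\operatorname{ord}_{E'}I,\ \operatorname{val}(z)\operatorname{ord}_{E'}I).$$
For small rational $\eta>0$, every divisor $E''$ on a log resolution of $zI_0$ satisfies
$$\eta\operatorname{ord}_{E''}z+\operatorname{ld}E''>(c+\eta\chi)\operatorname{ord}_{E''}I_0.$$
For divisors attaining equality in Lemma 5, this follows from the second part of that lemma. For the finitely many others with $\operatorname{ord}_{E''}I_0>0$, it follows by continuity in $\eta$. Thus
$$z\in\mathcal J\big(z^{1-\eta}I_0^{\,c+\eta\chi}\big).$$

Start from $g_0=z$. Top forms are multiplicative, so (∗) successively gives polynomials $g_{j+1}\in\mathcal J(g_j^{1-\eta}I^{c+\eta\chi})$, each with top form $z$. Since $\operatorname{ld}E'=c\operatorname{ord}_{E'}I$, we have
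$$\operatorname{ord}_{E'}g_{j+1}>(1-\eta)\operatorname{ord}_{E'}g_j+\eta\chi\operatorname{ord}_{E'}I.$$
Hence $\liminf_j\operatorname{ord}_{E'}g_j\ge\chi\operatorname{ord}_{E'}I$. Orders are integers, so (11) holds with $g_z=g_j$ for large $j$.

Each difference $g_z-z$ involves only coordinates of degree less than that of $z$. The $g_z$ therefore form a polynomial coordinate system. By (F3) and (11),
$$\operatorname{ld}E'\ge\sum_z\operatorname{ord}_{E'}g_z\ge c\operatorname{ord}_{E'}I=\operatorname{ld}E'.$$
Equality holds throughout. So, for both $E'=E$ and $E'=E_0$, the valuation $\operatorname{ord}_{E'}/\operatorname{ord}_{E'}I$ is monomial in the $g_z$ with weights $\operatorname{val}(z)$. The two valuations coincide. ∎

### 4.6 Proofs of the Theorems

Let $Q(\theta)$ and $Q_T(\theta)$ be the squared Euclidean distances from the truth of the distributions of $X$ and of $(X,t)$. We first prove that, for noncritical $M$ and all sufficiently small $\eta\ge0$,
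$$\int Q_T^{\eta/2}e^{-nQ/4}\varphi\,d\theta=O(n^{-\lambda-\eta/2}).\tag{12}$$
For critical $M$, we prove (12) with $\eta=0$ and an extra factor $(\log n)^{D-1}$.

The zero set of $Q$ in $\Theta$ is compact, and the integral is exponentially small outside any neighbourhood of it. The prior is bounded, and a submersion is locally a projection. By Lemma 2, it therefore suffices to estimate the corresponding Lebesgue integral over a bounded subset of $\mathcal S$.

Take a log resolution of $IJ$ defined over $\mathbb R$. On each of finitely many real charts, up to bounded positive factors,
$$Q=\prod y_i^{2a_i},\qquad Q_T=\prod y_i^{2a'_i},\qquad |\mathrm{Jacobian}|=\prod|y_i|^{h_i-1}.$$
Here $a_i$ and $a_i'$ are the orders of $I$ and $J$ along the corresponding divisor, and $h_i$ is its log discrepancy. Lemma 6 gives $h_i\ge ca_i$, which with (F4) settles the critical case.

In the noncritical case, equality holds for at most one index in each chart. For that index, Lemmas 3 and 6 give $a_i'\ge a_i$. Hence, for small $\eta$, we have $h_i+\eta a_i'\ge(c+\eta)a_i$ for all $i$, with at most one equality. Now (F4) gives (12).

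**Proof of Theorem 1.** Let $\hat p$ be the empirical distribution of the strings, and put $\xi_n=n\,\mathrm{KL}(\hat p\|p_0)$. The sample space is finite, so the $\chi^2$ bound on Kullback information gives $\sup_n\mathbb E\xi_n<\infty$. By Pinsker's inequality,
$$\log\prod_i\frac{p(X_i|\theta)}{p_0(X_i)}=\xi_n-n\,\mathrm{KL}(\hat p\|p_\theta)\le2\xi_n-\frac n4Q(\theta).\tag{13}$$
With (12) at $\eta=0$, this gives $F(n)\ge\lambda\log n-O(1)$. In the critical case the remainder is $O(\log\log n)$.

For the reverse bound, fix a small $\varepsilon>0$ and consider the box
$$|z|\le\varepsilon n^{-\operatorname{val}(z)/2}\quad\text{for every coordinate }z\text{ of }\mathcal S.$$
Near the interior point of Lemma 2, its preimage has prior mass at least a constant times $n^{-c/2}=n^{-\lambda}$. On this set $Q$ and $Q_T$ are $O(1/n)$ by Lemma 3. Since $p_0$ is positive, it follows that $n\,\mathrm{KL}(\hat p\|p_\theta)\le C(1+\xi_n)$ there for large $n$. Therefore
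$$Z_n\ge n^{-\lambda}e^{-C'(1+\xi_n)}.\tag{14}$$
The same argument for the pairs $(X_i,T_i)$ gives $F_T(n)\le\lambda\log n+O(1)$. Since $F\le F_T$ by (2), the theorem follows. ∎

**Proof of Theorem 2.** (i) Start from the interior point of Lemma 2, and identify $\mathbb R^K$ with $U\oplus W$. Choose $v\in W$ and a functional $v^*$ vanishing on $U$ with $v^*(v)=1$. Choose a functional $g$ vanishing on $W$ and on $u_0$, with $g(u_1)=1$. Put
$$\mu_\varepsilon(z,z')=\mu(z,z')+\varepsilon g(z)g(z')\,v+\varepsilon\big(v^*(z)g(z')-g(z)v^*(z')\big)u_0.$$
Since $\mu_\varepsilon(u_0,u_0)=u_0$, this defines an interior point of $\Theta$ for small $\varepsilon\ne0$.

The vector of noncommutative generating series of the nonterminals is the unique solution, without constant term, of $Y=Y_{\rm leaf}+\mu_\varepsilon(Y,Y)$. Here $Y_{\rm leaf}$ collects the terminal rules. Let $Y_0$ be the solution for $\varepsilon=0$, and put $G=g(Y_0)$. Then $Y_0+\varepsilon G^2v$ solves the perturbed equation, because $G^2G-GG^2=0$. As $\pi(v)=0$, all string probabilities are unchanged. However, $f_t$ changes by $\varepsilon^2$ on the bracketed string $((11)1)$.

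(ii) Fix a small $\eta>0$. By (12), (13) and (14), the posterior mean of $(nQ_T)^{\eta/2}$ is at most $e^{C''(1+\xi_n)}$, which is bounded in probability. Markov's inequality gives the stated concentration. The parsing error (2) is bounded by Theorem 1. ∎

## 5 Discussion

The three phases describe three ways in which the redundant directions can become harmless. For a small vocabulary ($s=1$), phrases produce almost no component in $W$. For a large vocabulary ($s=0$), that component has almost no effect at the root. In between ($s=\frac12$), the component and its effect are both of order $n^{-1/4}$. The bound (3) is never sharp under our assumptions. Even in the third phase it exceeds $2\lambda$ by $(K_0-1)(K-1)$. For fixed $K_0$ and $M$, the third phase disappears as $K$ grows, and $\lambda$ becomes linear in $K$.

We can now compare variational Bayes with the exact value. The table uses the example $K_0=2$, $M=10$ of [6], with the uniform prior. Its last row is the variational coefficient stated there, which was derived for a single string length under a consistency assumption.

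| $K$ | 3 | 5 | 10 | 30 |
|---|---|---|---|---|
| Bayes coefficient (4) | 16 | 25 | 47.5 | 137.5 |
| upper bound on $\lambda$ from (3) | 17 | 33 | 108 | 908 |
| variational coefficient [6] | 22 | 54 | 204 | 1804 |

The quadratic growth of the variational coefficient does not depend on that assumption. The normalized variational free energy is at least the Kullback information from the variational parameter posterior to the prior, minus $\xi_n$. For Dirichlet hyperparameters at least 1, the start symbol alone contributes at least $\frac{K^2-1}{2}\log(1+n_1)-O(1)$, by [6, eq. (7)]. Here $n_1$ is at least the number of sample strings of length two or more. Hence the ratio of the variational coefficient to the Bayes coefficient tends to infinity with $K$.

Theorem 2 shows that the marginal likelihood prefers the true trees, although the likelihood cannot distinguish them from some wrong ones. It also shows that observing all the brackets changes the normalized free energy by only a bounded amount. This differs from the estimation of labels in redundant mixtures, where the total error grows like $\log n$ [15].

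Several cases are not covered. These are true grammars with $K_0=1$, with $M<K_0$ or with zero rule probabilities, Dirichlet hyperparameters below 1, data of a single length, and models whose branching probability depends on the nonterminal. At the two critical vocabulary sizes we have determined $\lambda$, but not the coefficient of $\log\log n$ or the posterior concentration of trees.

## 6 Conclusion

We obtained the exact Bayes learning coefficient of an SCFG with any number of redundant nonterminals, for almost every true grammar with $2\le K_0\le M$. For large learners, redundancy has a linear cost in Bayesian learning and at least a quadratic cost in its variational approximation. Outside two critical vocabulary sizes, the Bayes posterior also recovers the true distribution of parse trees at the parametric rate, although the strings do not identify it.
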